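# Active Learning of Symbolic Mealy Automata under Unknown Output Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present $\Lambda^*_O$, an active learning algorithm for systems that become symbolic Mealy automata only under an *unknown* abstraction of their outputs. Output queries return raw values from an infinite domain, and the raw behavior need not be finite-state. Abstract outputs are seen only on counterexamples, which an adversary chooses. We prove that $\Lambda^*_O$ runs in polynomial time whenever the abstraction is a linear functional of polynomially bounded norm on a feature space of any dimension. In particular, with interval predicates on both inputs and outputs, it identifies the minimal automaton in polynomial time. Some of its intermediate hypotheses are programs rather than automata, and we show that this is unavoidable unless NP = RP. For finitely many raw outputs, a second algorithm needs no abstract outputs at all and learns all small finite-state abstractions of an arbitrary system at once.

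## 1 Introduction

*Active automata learning* [3] builds a finite-state model of a black-box system by experimenting with it. An *output query* runs the system on a chosen word. An *equivalence query* either confirms a hypothesis or returns a counterexample.

Few real systems are finite automata as they stand. They become finite automata under two abstractions: *i)* input values are grouped by guards, and *ii)* raw outputs, such as sensor readings or messages, are mapped to finitely many abstract outputs.

The first abstraction can be learned. Drews and D'Antoni [8] and Argyros and D'Antoni [5] learn the guards of symbolic finite automata. Irie, Waga, and Suenaga [15] extend this to symbolic Mealy automata with their algorithm $\Lambda^*_M$.

The second abstraction must still be supplied by the user. These algorithms separate two states as soon as they see different outputs. For raw outputs that inference is unsound, because different values may have the same meaning.

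**Contribution: Learning without knowing the output abstraction.** We remove this requirement. In our setting, an output query returns any raw value that an unknown map $\alpha$ sends to the correct abstract output. Only counterexamples carry abstract outputs.

One cannot simply learn $\alpha$ from the counterexamples and then run a standard learner. A cell of an observation table joins a prefix of one word to a suffix of another, and its raw value may never occur on a counterexample. Nor can one try all abstractions, since $k$ raw values already admit exponentially many.

Our central observation is that the learner need not find an abstraction that makes the system finite-state. It is enough to find a real-valued *decoder* whose observation tables have small *volume*, a regularized log-determinant. As long as the volume stays small, the table predicts the decoded system on unseen words. If it grows large, the table yields a linear inequality that separates the learner's current guess from the true decoder and its tensor square. This inequality requires no abstract outputs, and a perceptron argument bounds how often it can arise.

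Our results are the following.

- $\Lambda^*_O$ learns the target in polynomial time for every output abstraction of polynomial norm (Theorem 10). This covers the equality and interval algebras and products of a fixed number of intervals. The polynomial has high degree, so the result is one of principle.
- No efficient learner can use only automata as hypotheses unless NP = RP (Proposition 12).
- With finitely many raw outputs, all small abstractions can be learned simultaneously, without any abstract outputs (Theorem 13).

### 1.1 Related Work

| | Input abstraction | A query reveals | Output abstraction |
|---|---|---|---|
| **This paper** | Learned | A raw value | **Unknown** |
| [5, 8, 12, 15] | Learned | The abstract output | Given |
| [1] | Given | A raw value | Given |
| [14] | From given guards | The value of an output assignment | Assignments given |
| [13] | Finite alphabet | Whether one abstract output is below, equal to, or above another | Applied by the oracle |

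To our knowledge, no earlier learner has a polynomial guarantee when the merging of output values is unknown. The preference queries of [13] hide output values but reveal which are equal, and that is exactly the information we lack. Learning with malicious answers [4] takes time polynomial in the number of wrongly answered words, whereas a wrong abstraction can corrupt infinitely many. Product automata [20] are learned through known output projections. Theorem 13 does not need the projections.

Several of our tools are borrowed. Treating structured characters as bit strings with a Hankel matrix of small rank follows Beimel et al. [6]. Preventing error growth along a word by solving a convex program for bounded coefficients comes from work on low-rank language models [10, 18]. The volume is the elliptical potential used for linear bandits [2], and the update argument is Novikoff's [21]. The new ingredient is Lemma 9, which turns a large table into a constraint on the unknown abstraction with no dependence on the feature dimension.

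## 2 Preliminaries

We write $\epsilon$ for the empty word. For a function $g$ on strings and lists $U,V$ of strings, $g(U,V)$ is the matrix $(g(uv))_{u\in U,v\in V}$. The *Hankel rank* of $g$ is the supremum of the ranks of these matrices.

For a finite-rank operator $X$ with singular values $\sigma_i$, let $\|X\|_p=(\sum_i\sigma_i^p)^{1/p}$. Thus $\|X\|_2$ is the Frobenius norm, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$. We use two known facts.

- **(F1)** If $p,q,q'>0$ and $1/p=1/q+1/q'$, then $\|XY\|_p\le\|X\|_q\|Y\|_{q'}$. This is [11, Theorem 3.3.14] followed by Hölder's inequality.
- **(F2)** There is a constant $c_0\ge1$ with the following property [23, Theorem 5.39]. Let $W\subseteq\mathbb R^s$ be a subspace of dimension at most $n$, and let $r\ge c_0(n+\log_2(1/p))$. With probability at least $1-p$, a uniform $\Pi\in\{\pm1\}^{r\times s}$ satisfies $\|\Pi z\|^2\ge\frac r2\|z\|^2$ for all $z\in W$.

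### 2.1 Symbolic Mealy Automata

**Definition 1 (s-MA [15]).** Fix an effective Boolean algebra of predicates over a domain $\mathfrak D$, and let $\Gamma=\{0,\dots,|\Gamma|-1\}$. A *symbolic Mealy automaton* $\mathcal M$ has finitely many states, an initial state, and finitely many transitions $(q,\varphi,q',o)$ with guard $\varphi$ and output $o\in\Gamma$. The guards leaving each state partition $\mathfrak D$. For $w\in\mathfrak D^+$, $\mathcal M(w)$ is the last output on the run of $w$.

Characters have distinct binary codes, recognizable in polynomial time. We assume a size measure under which the codes satisfying a predicate of size $s$ are accepted by a DFA with at most $s$ states. Up to constant factors, a union of $j$ intervals with $b$-bit endpoints has size $jb$. Finite and cofinite sets, boxes of any dimension, and OBDDs also have polynomial size. The size $|\mathcal M|$ is the total size of the guards.

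The code of a word is the *string* over $\Sigma=\{0,1,\#\}$ that lists the codes of its characters, each followed by $\#$. Lengths always refer to codes. For the target $\mathcal M$, let $f(x)=\mathcal M(w)$ if $x$ is the code of $w\in\mathfrak D^+$, and $f(x)=0$ otherwise.

**Lemma 2.** *Over any field, $f$ has Hankel rank at most $|\mathcal M|+1$.*

### 2.2 Output Abstractions

**Definition 3 (Norm of an Abstraction).** Let $\mathfrak O$ be a set of *raw outputs*. A *feature map* $\Phi$ sends $\mathfrak O$ into the unit ball of a real Hilbert space $\mathcal H$, with inner products that are rational and computable in polynomial time. An abstraction $\alpha\colon\mathfrak O\to\Gamma$ has *norm at most $R$* if some $\theta^*\in\mathcal H$ with $\|\theta^*\|\le R$ satisfies $\alpha(\omega)=\langle\theta^*,\Phi(\omega)\rangle$ for all $\omega$.

**Example 4.**

1. *Equality algebra.* Let $\alpha$ equal $o$ outside a set of $k$ values. With orthonormal vectors $e_*,e_\omega$, take $\Phi(\omega)=(e_*+e_\omega)/2$ and $\theta^*=2oe_*+2\sum_\omega(\alpha(\omega)-o)e_\omega$. The norm is at most $2|\Gamma|\sqrt{k+1}$.
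2. *Interval algebra.* Let $\alpha$ be constant on each of $k$ intervals that partition $\mathbb N$ and have $b$-bit endpoints. It need not be monotone. Call $[2^b,\infty)$ and the dyadic subintervals of $[0,2^b)$ *blocks*. Each number lies in at most $b+1$ blocks, and each of the $k$ intervals is a disjoint union of at most $2b+1$ blocks. Let $\Phi(\omega)$ be the indicator vector of the blocks containing $\omega$, divided by $b+1$. The norm is at most $|\Gamma|(b+1)\sqrt{k(2b+1)}$.
3. *Products.* For a partition of $\mathbb N^d$ into $k$ boxes, the tensor power of this map gives norm at most $|\Gamma|(b+1)^d\sqrt{k(2b+1)^d}$.

### 2.3 The Learning Model

The target is a pair $(\mathcal M,\alpha)$. The learner knows $\Gamma$ and $\Phi$ and has two kinds of queries.

- An *output query* on $w$ returns an arbitrary $\omega$ with $\alpha(\omega)=\mathcal M(w)$.
- An *equivalence query* submits an s-MA, or a polynomial-time program with no access to the system. The oracle accepts if the hypothesis agrees with $\mathcal M$ on $\mathfrak D^+$. Otherwise it returns an arbitrary counterexample $w$ together with $\mathcal M(w)$.

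The learner stores the first answer $S(w)$ for each queried word. Let $y(x)=\Phi(S(w))$ if $x$ is the code of $w\in\mathfrak D^+$, and $y(x)=0$ otherwise. Then
$$f(x)=\langle\theta^*,y(x)\rangle\quad\text{and}\quad\|y(x)\|\le1 .$$

A *base learner* $\mathcal L$ is a deterministic learner for the usual setting, in which output queries return $\mathcal M(w)$ and all hypotheses are s-MAs. It finds an accepted hypothesis within a known polynomial time $t_{\mathcal L}(n,m)$ whenever $|\mathcal M|<n$ and counterexamples have length at most $m$. For the interval algebra there is a base learner whose result has the minimum number of states (Appendix A.5).

## 3 Active Learning under an Unknown Output Abstraction

$\Lambda^*_O$ takes positive integers $n,R,m$ and a failure probability $\varepsilon$. It uses the parameters
$$\delta=\frac1{16m},\quad N=\frac{2^{34}n^2rR^4}{\delta^4},\quad\kappa=144nN^2,\quad T=2R^4\kappa^2,\quad p=\frac{\varepsilon}{3(T+1)},$$
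where $r$ is the least positive integer with $r\ge c_0(n+\log_2(1/p))$. Since $T$ is polynomial in $r$, we have $r=O(n+\log(Rm/\varepsilon))$.

### 3.1 Observation Table and Algorithm Description

The learner keeps a *decoder* $\theta\in\mathcal H$ and a positive semidefinite operator $\Theta$. They are separate guesses for $\theta^*$ and $\Theta^*=\theta^*\theta^{*\top}$. The decoder defines
$$g(x)=\langle\theta,y(x)\rangle .$$
The Hankel rank of $g$ may be infinite, so we replace closedness of the table by an approximate condition.

**Definition 5 (Observation Table).** An *observation table* consists of lists $U,V$ of strings, both beginning with $\epsilon$, and the matrix $G=g(U^+,V^+)$. Here $U^+$ concatenates the lists $U,U0,U1,U\#$, and $V^+$ concatenates $V,0V,1V,\#V$.

A matrix $A$ *covers* a row vector $z$ if $z(A^\top A+\delta^2I)^{-1}z^\top\le1$. A prefix $u$ is *covered* if $g(U,V^+)$ covers $g(u,V^+)$. A suffix $v$ is *covered* if $g(U^+,V)^\top$ covers $g(U^+,v)^\top$.

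**Definition 6 (Predictor).** Let $x=a_1\cdots a_\ell\in\Sigma^+$, and let $\xi_0\in\mathbb R^U$ be the unit row vector of $\epsilon$. Choose the row vectors $\xi_1,\dots,\xi_\ell$ that minimize
$$J=\sum_{t=1}^{\ell}\bigl(\|\xi_t\|^2+\delta^{-2}\|\rho_t\|^2\bigr),\qquad\rho_t=\xi_{t-1}\,g(Ua_t,V)-\xi_t\,g(U,V).$$
Let $h(x)=\xi_\ell\,g(U,\epsilon)$. The *predictor* outputs the element of $\Gamma$ nearest to $h(x)$, taking the smaller one in a tie.

Evaluating the predictor is a least-squares problem that uses only the stored table.

**Lemma 7 (Compatibility).** *If $1\le|x|\le m$ and all prefixes and suffixes of $x$ are covered, then $|h(x)-g(x)|<1/4$.*

**Definition 8 (Cut).** A *cut* is a vector $c\in\mathcal H$ together with a positive semidefinite operator $C$, such that $\|c\|+\|C\|_2\le\kappa$ and
$$\langle c,\theta-\theta^*\rangle-\langle C,\Theta-\Theta^*\rangle\ge1 .$$
*Applying* it sets $\theta\leftarrow\theta-c/\kappa^2$ and $\Theta\leftarrow\Theta+C/\kappa^2$, and resets $U$ and $V$ to $(\epsilon)$.

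A counterexample on which $g$ is inaccurate gives a cut directly. The following procedure `rankCut` obtains one from a large table. In it, $u$ ranges over $U^+$, and $v,v'$ range over $V^+$.

1. Draw a uniform $\Pi\in\{\pm1\}^{r\times U^+}$ and put $s_{iv}=\sum_u\Pi_{iu}\,y(uv)$. Repeat until $\frac1r\sum_{i,v}\|s_{iv}\|^2\le32N^2$, and fail after $r$ unsuccessful draws.
2. Let $K_{vv'}=\frac1r\sum_i\langle s_{iv},\Theta s_{iv'}\rangle$, and put
$$\Psi=\operatorname{tr}\bigl(G(K+I)^{-1}G^\top\bigr),\qquad Z_0=\frac{4n}{\Psi}\,G(K+I)^{-1}.$$
3. Obtain $Z$ by rounding the entries of $Z_0$ toward zero, using the fewest binary digits for which $2\langle Z,G\rangle-\operatorname{tr}(ZKZ^\top)\ge2n+1$.
4. With $d_{iu}=\sum_vZ_{uv}s_{iv}$, return
$$c=2\sum_{u,v}Z_{uv}\,y(uv),\qquad C=\frac1r\sum_{i,u}d_{iu}d_{iu}^\top .$$

**Algorithm 1 ($\Lambda^*_O$).** Start with $\theta=0$, $\Theta=0$, and $U=V=(\epsilon)$. Stop if any counterexample is longer than $m$. Repeat the following *round*.

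1. Fill the table and build the predictor.
2. Run $\mathcal L$ for at most $t_{\mathcal L}(n,m)$ steps. Answer its output queries with the predictor and forward its equivalence queries to the oracle. If an s-MA is accepted, run $\mathcal L$ again with that s-MA answering the output queries, and return the result.
3. Submit the predictor, and let $x$ be the code of the counterexample.
4. If $|g(x)-f(x)|\ge1/4$, apply $\bigl(4\operatorname{sgn}(g(x)-f(x))\,y(x),\,0\bigr)$. Otherwise, append an uncovered prefix of $x$ to $U$ or an uncovered suffix of $x$ to $V$.
5. If $N$ strings have been appended since the last reset, fill the table and apply the result of `rankCut`.

### 3.2 Termination and Complexity of $\Lambda^*_O$

In Lemma 9 and Theorem 10, we assume that $|\mathcal M|<n$ and that $\alpha$ has norm at most $R$.

**Lemma 9 (Large Tables Yield Cuts).** *Suppose that step 5 calls `rankCut` with $\|\theta\|,\|\Theta\|_2\le3R^2$. With probability at least $1-3p$, it returns a cut and the entries of $Z$ have $O(\log N)$ bits.*

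**Theorem 10 (Termination and Complexity).** *For every oracle, with probability at least $1-\varepsilon$, $\Lambda^*_O$ returns an s-MA equivalent to $\mathcal M$ or receives a counterexample longer than $m$ within $O(n^2R^4N^5)$ rounds. This takes time polynomial in $n$, $R$, $m$, $\log(1/\varepsilon)$, $\log|\Gamma|$, and the length of the longest raw output.*

*Proof (Sketch).* By Lemma 7, every round applies a cut or extends the table. By Lemma 9, every $N$ extensions yield a cut. Each cut reduces the squared distance from $(\theta,\Theta)$ to $(\theta^*,\Theta^*)$ by at least $1/\kappa^2$. Full proofs of all statements are in Appendix A. ∎

The bound $m$ need not be known. In the $i$-th attempt, run the algorithm with $m=2^i$ and failure probability $2^{-i}\varepsilon$. The total time is then polynomial in the length of the longest counterexample. To terminate even if counterexamples grow forever, begin the $i$-th attempt by submitting the $i$-th s-MA of a fixed enumeration, treating acceptance as in step 2.

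The predictor does not force long counterexamples. It is submitted only after it has given $\mathcal L$ a wrong answer, and the first such answer is to a query that $\mathcal L$ also asks in the usual setting.

**Corollary 11 (Intervals on Both Sides).** *Let $\mathcal M$ be an s-MA over the interval algebra with $|\mathcal M|<n$, and let $\alpha$ be given by $k$ intervals with $b$-bit endpoints. Given $n,k,b$, a state-minimal s-MA equivalent to $\mathcal M$ can be learned with probability at least $1-\varepsilon$. The time is polynomial in $n$, $k$, $b$, $|\Gamma|$, $\log(1/\varepsilon)$, and the lengths of the longest counterexample and raw output.*

The final result is an ordinary s-MA, but step 3 submits a program. This cannot be avoided, even if hypotheses may be polynomially larger than the target.

**Proposition 12 (Lower Bound).** *In the setting of Corollary 11, suppose that a randomized polynomial-time learner submits only s-MAs and finds one equivalent to the target with probability at least $2/3$. Then NP = RP.*

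Some restriction on $\alpha$ is also necessary. If the raw output is the input word itself and $\alpha$ may be any small automaton, output queries reveal nothing. The task is then to predict automata from examples, which is cryptographically hard [16].

## 4 Learning without Abstract Outputs

Now let $|\mathfrak O|=k$ be finite, and let $S\colon\mathfrak D^+\to\mathfrak O$ be an arbitrary function. No abstraction is distinguished. In a *conformance query*, the learner submits its own map $\beta$ on $\mathfrak O$ and a program $H$. The oracle accepts if $H=\beta\circ S$, and otherwise returns a word on which they differ.

**Theorem 13 (All Small Abstractions).** *Given $n$, a deterministic learner finds $\beta$ and a polynomial-time program $H=\beta\circ S$ with the following property. Every abstraction $\alpha$ for which $\alpha\circ S$ is computed by an s-MA of size less than $n$ factors through $\beta$. The learner uses output queries and $O(nk^2)$ conformance queries. It runs in time polynomial in $n$, $k$, and the length of the longest counterexample.*

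Thus one model serves all these abstractions, of which there may be exponentially many. If together they separate the raw outputs, then $\beta$ is injective and $S$ itself has been learned. This happens for a product of small machines whose output tuples are encoded in an unknown way.

The dependence on $k$ is unavoidable here. Let $S(w)=\pi(\min(a,k-1))$, where $a\in\mathbb N$ is the last character of $w$ and $\pi$ is a permutation of $\{0,\dots,k-1\}$. The indicator of each raw value gives an s-MA of size $O(\log k)$, so the learner must determine $\pi$. An oracle that prefers one-character counterexamples below $k$ needs only $k+1$ possible answers per query. A deterministic learner therefore needs $\log_{k+1}k!=\Omega(k)$ queries.

## 5 Conclusions and Future Work

We showed that symbolic Mealy automata can be learned exactly in polynomial time when neither the input nor the output abstraction is given. The small rank of the target constrains the meaning of raw outputs even when the oracle never labels them.

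We have not optimized the exponents or implemented the algorithm. It remains open whether the number of equivalence queries in Theorem 10 can be made independent of $m$. Another open case is that of abstractions given by halfspaces of unbounded dimension.

## A Omitted Proofs

### A.1 Proof of Lemma 2

For a transition $e$, let $f_e(\epsilon)$ be its output. On nonempty strings, define $f_e$ like $f$, but starting from the destination of $e$. For a state $s$ of the DFA of the guard of $e$, let $F_{e,s}(z\#v)=f_e(v)$ if that DFA accepts $z\in\{0,1\}^*$ from $s$. Let $F_{e,s}$ vanish on all other strings. There are at most $|\mathcal M|$ such functions.

Write a prefix as $u=u'z$, where $z$ is its longest suffix without $\#$. If $u'$ is not the code of a possibly empty word, the row of $u$ is zero. Otherwise $u'$ leads to a state $q$. Since the guards leaving $q$ are disjoint,
$$f(uv)=f(u)\,[v=\epsilon]+\sum_{e\text{ leaving }q}F_{e,s_e}(v),$$
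where $s_e$ is the DFA state reached on $z$. Hence $|\mathcal M|+1$ functions span all rows. ∎

### A.2 Proof of Lemma 7

If $A$ covers $z$, then
$$z=\xi A+\delta e\quad\text{with}\quad\|\xi\|^2+\|e\|^2\le1. \tag{1}$$
Indeed, put $z'=z(A^\top A+\delta^2I)^{-1}$ and take $\xi=z'A^\top$ and $e=\delta z'$.

Let $u_t=a_1\cdots a_t$ and $v_t=a_{t+1}\cdots a_\ell$. We first bound the minimum of $J$. By (1), $g(u_t,V^+)=\bar\xi_t\,g(U,V^+)+\delta e_t$ with $\|\bar\xi_t\|,\|e_t\|\le1$. For $t=0$ we take $\bar\xi_0=\xi_0$ and $e_0=0$. Since $g(u_{t-1},a_tV)=g(u_t,V)$, the $t$-th residual of the sequence $(\bar\xi_t)$ is $\delta$ times a block of $e_t$ minus $\delta$ times a block of $e_{t-1}$. Its norm is at most $2\delta$. The minimum therefore satisfies $J\le5\ell$.

For the minimizer, put $\Delta_t=\xi_{t-1}\,g(Ua_t,v_t)-\xi_t\,g(U,v_t)$. These terms telescope to $g(x)-h(x)$. Let $\eta_t\in\mathbb R^{U^+}$ equal $\xi_{t-1}$ on the block $Ua_t$, equal $-\xi_t$ on the block $U$, and vanish elsewhere. Then $\Delta_t=\eta_t\,g(U^+,v_t)$ and $\rho_t=\eta_t\,g(U^+,V)$.

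As $v_t$ is covered, (1) gives $g(U^+,v_t)=g(U^+,V)\zeta+\delta e$ with $\|\zeta\|^2+\|e\|^2\le1$. Thus
$$\Delta_t^2=(\rho_t\zeta+\delta\eta_te)^2\le\|\rho_t\|^2+\delta^2\bigl(\|\xi_{t-1}\|^2+\|\xi_t\|^2\bigr).$$
Summing gives $\sum_t\Delta_t^2\le\delta^2(2J+1)\le11\ell\delta^2$. Hence $|g(x)-h(x)|\le\sqrt{11}\,\ell\delta<1/4$. ∎

### A.3 Proof of Lemma 9

Since $|U|+|V|=N+2$, we have $|U^+||V^+|\le16N^2$ and $|V^+|\le8N$.

*Step 1: the table has large volume.* Define
$$\operatorname{vol}(A)=\log_2\det(I+\delta^{-2}A^\top A)=\sum_i\log_2\bigl(1+\sigma_i(A)^2/\delta^2\bigr).$$
This is invariant under transposition. Appending a row $z$ multiplies the determinant by $1+z(A^\top A+\delta^2I)^{-1}z^\top$. So the volume never decreases when a row or column is added, and it increases by more than 1 when an uncovered row is added.

The function $g$ is fixed between resets. Hence $\operatorname{vol}(g(U,V^+))$ is at least the number of appended prefixes, and $\operatorname{vol}(g(U^+,V))$ is at least the number of appended suffixes. Both matrices are submatrices of $G$, so $\operatorname{vol}(G)\ge N/2$.

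For $t\ge0$, we have $\log_2(1+t^2)\le\frac52\log_2(1+t^{4/5})\le4t^{4/5}$. Therefore
$$N/2\le4\,\delta^{-4/5}\,\|G\|_{4/5}^{4/5}. \tag{2}$$

*Step 2: the random matrix.* The table is fixed before $\Pi$ is drawn. The quantity tested in step 1 of `rankCut` has expectation $\sum_{u,v}\|y(uv)\|^2\le16N^2$. Each draw thus passes with probability at least $1/2$, and all draws fail with probability at most $2^{-r}\le p$.

Let $F=f(U^+,V^+)$, which has rank at most $n$ by Lemma 2. The selected $\Pi$ violates the conclusion of (F2) for the column space of $F$ with probability at most $2p$. From now on, assume that neither failure occurs.

*Step 3: $\Psi$ is large.* Let $B\colon\mathbb R^{V^+}\to\mathcal H^r$ have columns $r^{-1/2}(s_{1v},\dots,s_{rv})$. Let $D$ act as $\Theta^{1/2}$ on each of the $r$ components. Then
$$K=(DB)^\top DB,\qquad\|B\|_2^2\le32N^2,\qquad\|D\|_4^4=r\|\Theta\|_2^2\le9rR^4 .$$
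By (F1),
$$\operatorname{tr}K^{2/3}=\|DB\|_{4/3}^{4/3}\le\bigl(\|D\|_4\|B\|_2\bigr)^{4/3}\le21\,(rR^4N^4)^{1/3}.$$
Consequently $\operatorname{tr}\bigl((K+I)^{2/3}\bigr)\le\operatorname{tr}K^{2/3}+8N\le32\,(rR^4N^4)^{1/3}$.

Apply (F1) again to $G=G(K+I)^{-1/2}\cdot(K+I)^{1/2}$, with exponents $2$ and $4/3$:
$$\|G\|_{4/5}^{4/5}\le\Psi^{2/5}\Bigl(\operatorname{tr}\bigl((K+I)^{2/3}\bigr)\Bigr)^{3/5}\le8\,(\Psi^2rR^4N^4)^{1/5}.$$
With (2), this gives $N\le2^{30}\Psi^2rR^4/\delta^4$. By the choice of $N$, we conclude that $\Psi\ge4n$.

*Step 4: the value at the current guess.* Put $L(X)=2\langle X,G\rangle-\operatorname{tr}(XKX^\top)$. We have
$$\langle Z_0,G\rangle=4n,\qquad\operatorname{tr}(Z_0KZ_0^\top)+\|Z_0\|_2^2=16n^2/\Psi\le4n .$$
Hence $L(Z_0)\ge4n\ge2n+2$. Any rounding $Z$ toward zero satisfies $\|Z\|_2\le\|Z_0\|_2\le2\sqrt n$ and
$$|L(Z)-L(Z_0)|\le\|Z-Z_0\|_2\bigl(2\|G\|_2+4\sqrt n\,\|K\|_2\bigr).$$
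Here $\|G\|_2\le12R^2N$ and $\|K\|_2\le\operatorname{tr}K\le96R^2N^2$. So $O(\log N)$ digits suffice in step 3 of `rankCut`. By the definitions of $c$ and $C$,
$$\langle c,\theta\rangle-\langle C,\Theta\rangle=L(Z)\ge2n+1. \tag{3}$$

*Step 5: the value at the truth.* Let $\tau=\operatorname{tr}(FZ^\top)$, so that $\langle c,\theta^*\rangle=2\tau$. The matrix $FZ^\top$ has rank at most $n$, which gives $\tau^2\le n\|FZ^\top\|_2^2$. Its columns lie in the column space of $F$, and $\langle d_{iu},\theta^*\rangle=(\Pi FZ^\top)_{iu}$. By Step 2,
$$\langle C,\Theta^*\rangle=\tfrac1r\|\Pi FZ^\top\|_2^2\ge\tfrac12\|FZ^\top\|_2^2\ge\frac{\tau^2}{2n}.$$
Therefore
$$\langle c,\theta^*\rangle-\langle C,\Theta^*\rangle\le2\tau-\frac{\tau^2}{2n}\le2n. \tag{4}$$

Subtracting (4) from (3) gives the inequality in Definition 8. The operator $C$ is positive semidefinite by construction. Finally,
$$\|c\|\le2\sum_{u,v}|Z_{uv}|\le16\sqrt n\,N,\qquad\|C\|_2\le\operatorname{tr}C=\|BZ^\top\|_2^2\le128nN^2,$$
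and these bounds sum to at most $\kappa$. ∎

### A.4 Proof of Theorem 10

Consider the run while all counterexamples have length at most $m$.

*Each round is well defined.* If the predictor is correct, $\mathcal L$ succeeds in step 2. So step 3, when reached, yields a counterexample, and $|h(x)-f(x)|\ge1/2$. If $|g(x)-f(x)|\ge1/4$, the pair in step 4 is a cut, because $g(x)-f(x)=\langle y(x),\theta-\theta^*\rangle$. Otherwise $|h(x)-g(x)|>1/4$, and Lemma 7 provides an uncovered prefix or suffix.

*There are few rounds.* Let $P=\|\theta-\theta^*\|^2+\|\Theta-\Theta^*\|_2^2$. Initially $P\le R^2+R^4\le2R^4$. Applying a cut changes $P$ by
$$-\frac2{\kappa^2}\bigl(\langle c,\theta-\theta^*\rangle-\langle C,\Theta-\Theta^*\rangle\bigr)+\frac{\|c\|^2+\|C\|_2^2}{\kappa^4}\le-\frac1{\kappa^2}.$$
It also keeps $\Theta$ positive semidefinite. As long as all applied pairs are cuts, we have $P\le2R^4$ and hence $\|\theta\|,\|\Theta\|_2\le3R^2$. So Lemma 9 applies to the next call of `rankCut`.

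By a union bound, with probability at least $1-3p(T+1)=1-\varepsilon$, none of the first $T+1$ attempted updates fails to be a cut. Since $P\ge0$, there are then at most $T$ updates. An update occurs at least once every $N$ rounds. The algorithm therefore stops within $(T+1)N=O(n^2R^4N^5)$ rounds. Any s-MA it returns has been accepted by the oracle.

*Each round takes polynomial time.* The queried strings have length at most $2m+2$. Store $\theta$ as a combination of the vectors $y(x)$, and $\Theta$ as a combination of the operators $y(x)y(x')^\top$, over queried strings. The coefficients have polynomial magnitude and a common denominator $r\kappa^24^j$ with $j=O(\log N)$. Every other quantity comes from these coefficients and inner products of features by rational linear algebra of polynomial size. ∎

### A.5 Proof of Corollary 11

By Theorem 10, the discussion following it, and Example 4, it suffices to give a base learner with a state-minimal result. We use standard alphabet refinement [12, 19].

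Keep a finite set $\Sigma_E\subseteq\mathbb N$, initially $\{0\}$. Let $\lfloor a\rfloor$ be the largest element of $\Sigma_E$ not exceeding $a$, and extend this notation to words. Run a polynomial-time learner for minimal Mealy machines over $\Sigma_E$ [22]. Turn each of its hypotheses into an s-MA by treating $a$ as $\lfloor a\rfloor$.

Let $w$ be a counterexample. If $\mathcal M(\lfloor w\rfloor)=\mathcal M(w)$, then $\lfloor w\rfloor$ is a counterexample over $\Sigma_E$. Otherwise, rounding one character at a time gives $u,a,v$ with $\mathcal M(u\lfloor a\rfloor v)\ne\mathcal M(uav)$. Binary search finds $a'\in(\lfloor a\rfloor,a]$ such that $a'-1$ and $a'$ give different outputs in this context. Then $a'$ is an endpoint of a target guard and is not in $\Sigma_E$. Add it and restart.

There is at most one restart per endpoint. The accepted hypothesis is minimal for the restriction of $\mathcal M$ to $\Sigma_E$, so no equivalent s-MA has fewer states. ∎

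### A.6 Proof of Proposition 12

We use a graph product, as in hardness proofs for passive learning [7]. Suppose the learner takes time at most $s^c$ when $s$ bounds all its parameters, where $c$ is a positive integer. Regard its result as a final equivalence query. Put $L=9c$, and take a graph on $\{1,\dots,\nu\}$ with $\nu$ large.

On a word $u_1\cdots u_L\,j\,v$ with vertices $u_i,v$ and $1\le j\le L$, the raw output is a number in $[1,\nu^2]$ coding the pair $(u_j,v)$. On all other words it is 0. Call a word of this form *decided* if $u_j=v$, with label 1, or if $u_j$ and $v$ are adjacent, with label 0.

Simulate the learner for $\nu^{3c}$ steps with $s=\nu^3$. Answer each equivalence query with the first decided word on which the hypothesis is wrong. Accept the graph if there is no such word, and reject if this never happens. The simulation takes polynomial time.

Suppose the graph has a proper coloring with at most $\nu^{1/L}$ colors. Let $\alpha$ be 1 exactly on pairs of equal color. The abstracted system agrees with all labels. It is computed by an s-MA that remembers the colors of $u_1,\dots,u_L$, with $O(L\nu)$ states and size $O(L\nu^2\log\nu)$. All parameters are below $\nu^3$, and the simulated answers are valid for this target. So we accept with probability at least $2/3$.

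Conversely, suppose we accept. Then an s-MA with at most $\nu^{3c}$ states is correct on all decided words. Two tuples $u,u'$ with adjacent $j$-th entries are separated by the suffix $j\,u_j$. The tuples reaching any one state therefore lie in a product of $L$ independent sets.

For each vertex set $X$, some state receives at least $|X|^L\nu^{-3c}$ tuples of $X^L$. So $X$ contains an independent set of size at least $|X|\nu^{-1/3}$. Removing such sets repeatedly colors the graph with at most $\nu^{1/3}\ln\nu+1\le\sqrt\nu$ colors.

Answering $\sqrt\nu$ on acceptance and $\nu$ on rejection thus approximates the chromatic number within $\nu^{1-1/L}$, with bounded error. For every fixed $\gamma>0$, approximation within $\nu^{1-\gamma}$ is NP-hard [24]. Hence NP ⊆ BPP, which implies NP = RP. ∎

### A.7 Proof of Theorem 13

Let $\mathbb F$ be the smallest prime field with at least $(n+1)k+2$ elements. The following lemma combines linearization of a rank condition [17] with a classical rank-augmentation argument [9].

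**Lemma 14.** *Let $W$ be an $\mathbb F$-space with $\dim W\le k$, and let $\theta\mapsto M_\theta$ be a linear map from $W$ to matrices. Suppose the columns of all $M_\theta$ span a space of dimension greater than $(n+1)k$. Then one can find in polynomial time a proper subspace of $W$ containing every $\theta$ with $\operatorname{rank}M_\theta\le n$.*

*Proof.* For a tuple $z=(z_0,\dots,z_n)$ of vectors, define a linear map on $W^{n+1}$ by
$$A_z(\theta_0,\dots,\theta_n)=\sum_jM_{\theta_j}z_j .$$
Let $W_z$ be the span of all components of elements of $\ker A_z$. If $\operatorname{rank}M_\theta\le n$, then $\sum_jc_jM_\theta z_j=0$ for some $c\ne0$. So $(c_0\theta,\dots,c_n\theta)\in\ker A_z$ and $\theta\in W_z$. It suffices to find $z$ with $W_z\ne W$.

Start with $z=0$, and suppose $W_z=W$. The rank $s$ of $A_z$ is at most $(n+1)k$. Hence some basis element $\vec\theta$ of $\ker A_z$, some index $j$, and some unit vector $e$ satisfy $M_{\theta_j}e\notin\operatorname{im}A_z$. Let $z'$ have $e$ in position $j$ and zeros elsewhere. Choose $x_1,\dots,x_s$ that $A_z$ maps to a basis of its image.

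The vectors $A_{z+\lambda z'}x_1,\dots,A_{z+\lambda z'}x_s,A_{z'}\vec\theta$ are independent at $\lambda=0$. Their minors have degree at most $s$ in $\lambda$, so they are also independent for some $\lambda\ne0$. Since $A_{z+\lambda z'}\vec\theta=\lambda A_{z'}\vec\theta$, replacing $z$ by $z+\lambda z'$ increases the rank. This can happen at most $(n+1)k$ times. ∎

For $\theta\in\mathbb F^{\mathfrak O}$, let $g_\theta$ equal $\theta(S(w))$ on the code of $w\in\mathfrak D^+$ and vanish elsewhere. Call $\theta$ *simple* if $g_\theta$ has Hankel rank at most $n$. By Lemma 2, every $\alpha$ in the theorem is simple once its values are identified with distinct field elements.

We maintain a subspace $W$ containing all simple vectors, initially $\mathbb F^{\mathfrak O}$. Take a basis $\theta_1,\dots,\theta_j$ of $W$ and let $\beta=(\theta_1,\dots,\theta_j)$. Every element of $W$ factors through $\beta$. If $W=0$, we are done. Otherwise, add fresh letters $\mathsf e_1,\dots,\mathsf e_j$, put $F(x\mathsf e_i)=g_{\theta_i}(x)$ for $x\in\Sigma^*$, and let $F$ vanish elsewhere.

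Run the multiplicity automaton learner of [6] on $F$. It uses value and equivalence queries. After $s$ counterexamples, it has used time polynomial in $s$, the alphabet size, and their lengths, and it holds a finite Hankel submatrix with $s$ independent rows. A value query costs at most one output query. Each hypothesis defines a program $H$ for $\beta\circ S$, which we submit. If it is accepted, we are done. Otherwise, one output query turns the returned word into a counterexample for $F$.

Stop the learner after $(n+1)k+2$ counterexamples. A row whose prefix contains a fresh letter is supported on the empty suffix, so at most one of the independent rows is of this kind. The others are indexed by a list $U$ over $\Sigma^*$ and are supported on columns of the form $v\mathsf e_i$. Let $V$ list these strings $v$.

The matrices $M_\theta=g_\theta(U,V)$ satisfy the assumption of Lemma 14. We replace $W$ by the resulting proper subspace, which still contains all simple vectors, and restart. There are at most $k$ restarts, which gives the stated bounds. ∎
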